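\documentclass[11pt]{article}
\usepackage{fullpage,mathtools,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setenumerate[0]{label={\normalfont(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
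\newcommand{\sH}{\mathsf{H}}
\newcommand{\tE}{\tilde E}
\newcommand{\hmin}{H_{\min}}
\newcommand{\hmax}{H_{\max}}
\newcommand{\hau}{H^{\uparrow}_{\alpha}}
\newcommand{\hns}{h_{\mathrm{ns}}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Entropy accumulation without the non-signalling condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalised entropy accumulation theorem of Metger, Fawzi, Sutter and Renner bounds the smooth min-entropy produced by a sequential quantum process, provided that the hidden memory of the process never signals to the adversary. We remove this hypothesis. For arbitrary finite-dimensional channels, each round contributes at least its worst-case change of conditional von Neumann entropy. The error after $n$ rounds is $O(\sqrt n)$ whenever the rounds have bounded \emph{width}, for example when each output and the part of the side information touched in each round have bounded dimension. For non-signalling rounds the contribution equals the known one. For every round it is the largest contribution that can be used alongside arbitrary non-signalling rounds.

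We also prove a version in which each contribution is a finite convex program and the error depends only on the dimensions of the output and of the signalled register. Up to constants in the error term, this version contains the theorem of Metger et al. Both versions allow marginal constraints on the input, and testing on statistics that cannot be reconstructed from the outputs and the side information. As a by-product, we obtain an exponential strong converse for the entanglement-assisted one-way classical capacity of finite-dimensional bipartite unitary gates.
\end{abstract}

\section{Introduction}\label{sec:intro}

Alice runs a device for $n$ rounds and collects outputs $A^n=A_1\dots A_n$, while an adversary Eve builds up side information $E_n$. How much secret randomness Alice can distil is governed by the smooth min-entropy $\hmin^\eps(A^n|E_n)$~\cite{Ren}. Since the rounds may be correlated, this quantity is rarely accessible directly, and one would like to estimate it from von Neumann entropies of single rounds.

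For independent and identical rounds, the asymptotic equipartition property (AEP) does this~\cite{TCR}. The entropy accumulation theorem (EAT)~\cite{DFR,DF} admits a device with memory, subject to a Markov condition on the side information. The generalised EAT of Metger, Fawzi, Sutter and Renner~\cite{MFSR} also lets Eve update her system. There, round $i$ is a channel $\cM_i:R_{i-1}E_{i-1}\to A_iR_iE_i$, with $R_i$ the hidden memory. We call any channel $\cM:RE\to AR'E'$ a \emph{round}. It is \emph{non-signalling} if
\begin{equation}\label{eq:ns}
\Tr_{AR'}\circ\,\cM=\cR\circ\Tr_R\qquad\text{for some channel }\cR:E\to E'.
\end{equation}
If every round is non-signalling and the outputs have bounded dimension, then~\cite[Theorem 4.1]{MFSR}
\begin{equation}\label{eq:geat}
\hmin^\eps(A^n|E_n)\ge\sum_{i=1}^n\hns(\cM_i)-O(\sqrt n),
\qquad \hns(\cM)\coloneqq\min_{\omega_{RE}}H(A|E'P)_{\cM(\omega)}.
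\end{equation}
Here and below, $P$ purifies the input $\omega_{RE}$. Without any condition, \eqref{eq:geat} is false, because a late round may reveal earlier outputs. The authors of~\cite{MFSR} asked whether \eqref{eq:ns} can be weakened, or whether it is in some sense necessary.

Later work has sharpened the finite-size terms~\cite{AHT,WBF}, added marginal constraints for processes without hidden memory~\cite{AT,FKRV}, and treated channels that nearly satisfy the Markov condition~\cite{MD}. The continuity of the regularised R\'enyi channel divergence~\cite{GJL,WY,SS} has led to an accumulation theorem for relative entropies~\cite{SS}, in which hidden memory is again handled by a non-signalling condition.

Two results come closest to ours. Arqand, Metger and Tan~\cite{AMT} consider rounds $\cN\circ\cL$, where $\cL$ leaks a register $B$ from the memory and $\cN$ is non-signalling. In its basic form, without testing or input constraints, their bound has the first-order term
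\begin{equation}\label{eq:amt}
\hns(\cN)-\max_\omega I(B:P)_{\cL(\omega)}
\end{equation}
per round. Sandfuchs and Renner~\cite{SR} allow arbitrary announcements $B$, and reduce their effect by changing the protocol so that only one random round in each block is kept. Neither work determines the best contribution that can be assigned to a given signalling round.

\paragraph{Main result.}
We determine this contribution for every round. Define the \emph{entropy gain} of $\cM$ by
\begin{equation}\label{eq:gain}
h(\cM)\coloneqq\inf_{\omega_{XRE\tE}}\Big[H(XA|E'\tE)_{\cM(\omega)}-H(X|E\tE)_\omega\Big].
\end{equation}
The systems $X$ and $\tE$ have arbitrary finite dimension. They stand for past outputs and further side information. The \emph{width} $w(\cM)$ is the least $\ell\ge0$ such that, for all these $\omega$,
\begin{equation}\label{eq:width}
\begin{aligned}
\hmin(XA|E'\tE)_{\cM(\omega)}&\ge\hmin(X|E\tE)_\omega-\ell,\\
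\hmax(XA|E'\tE)_{\cM(\omega)}&\le\hmax(X|E\tE)_\omega+\ell.
\end{aligned}
\end{equation}
Writing $d_A=\dim A$, one always has $w(\cM)\le\log d_A+2\log\max\{d_E,d_{E'}\}$. Side information on which the round acts as the identity does not count in this bound, and neither does the memory.

There is also a more explicit quantity. A \emph{splitting} of $\cM$ is a factorisation $E'=BK$ such that the memory does not signal to $K$, i.e., $\Tr_{AR'B}\circ\,\cM=\cR\circ\Tr_R$ for a channel $\cR:E\to K$. Every round has a splitting, since $K$ may be trivial. We set
\begin{equation}\label{eq:hB}
h^B(\cM)\coloneqq\min_{\omega_{RE}}\big[H(A|E'P)-I(B:P|K)\big]_{\cM(\omega)}.
\end{equation}
This is a finite-dimensional convex program. All our logarithms are natural.

\begin{theorem}\label{thm:main}
Let $\cM_i:R_{i-1}E_{i-1}\to A_iR_iE_i$, $i=1,\dots,n$, be arbitrary channels between finite-dimensional systems. Choose numbers $\ell$ and $h_1,\dots,h_n$ such that, for each $i$, one of the following holds:
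\begin{enumerate}[label={\normalfont(\alph*)}]
\item $h_i=h(\cM_i)$ and $w(\cM_i)\le\ell$;
\item $h_i=h^{B_i}(\cM_i)$ for a splitting $E_i=B_iK_i$ with $\log(d_{A_i}d_{B_i}^2)\le\ell$.
\end{enumerate}
Then, for every initial state $\rho^0_{R_0E_0}$ and every $\eps\in(0,1)$, with $\lambda=\log(2/\eps^2)$,
\[
\hmin^\eps(A^n|E_n)_{\cM_n\circ\dots\circ\cM_1(\rho^0)}\ \ge\ \sum_{i=1}^nh_i-(\ell+2)\big(8\sqrt{n\lambda}+6\lambda\big).
\]
\end{theorem}

For non-signalling rounds, option (b) with trivial $B_i$ gives \eqref{eq:geat}, with an error in which only the dimensions $d_{A_i}$ appear. The theorem goes beyond earlier results in three ways.
\begin{enumerate}
\item \emph{The gain is optimal.} No number larger than $h(\cM)$ can be credited to $\cM$ in a sum that also covers arbitrary non-signalling rounds (Theorem~\ref{thm:opt}). Hence the exact condition under which $\cM$ may be admitted to \eqref{eq:geat} is $h(\cM)=\hns(\cM)$. This is strictly weaker than \eqref{eq:ns}, which answers the question of~\cite{MFSR}.
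\item \emph{It improves the leakage bound.} The gain $h(\cN\circ\cL)$ is never below \eqref{eq:amt}, and it can be larger for every factorisation of the round (Section~\ref{sec:cross}).
\item \emph{Testing needs no reconstruction condition.} In~\cite[Theorem 4.3]{MFSR}, the statistics must be recoverable from $A^nE_n$ by projective measurements. Theorem~\ref{thm:test} drops this requirement too, and allows marginal constraints together with hidden memory.
\end{enumerate}

Our numerical constants are not optimised, so the bounds of~\cite{MFSR,AHT,AT} will usually be better at finite $n$ where they apply. Moreover, optimality refers to a contribution that is valid whatever the other rounds are. An argument that uses the global structure of a process can do better. The sampling method of~\cite{SR} is such an argument, and it is complementary to ours.

\paragraph{Proof sketch.}
For von Neumann entropies, the definition of $h$ gives the bound by telescoping. To reach the min-entropy, we need the same step for the R\'enyi entropy $\hau$, with a loss $O(\alpha-1)$ per round. Applying a continuity bound to the two entropies in \eqref{eq:gain} separately is useless, since the error grows with the dimension of the entire past $X$. We have to show that the two errors cancel.

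We purify the process, so that a round becomes an isometry $V$. Each vector has a \emph{tilt}, a unit vector that encodes the optimiser in its R\'enyi entropy. Let $\phi$ and $\chi$ be the tilts before and after the round. The change of R\'enyi entropy is $-\frac2\theta\log G(\theta)$, where $\theta=1-1/\alpha$ and $G$ is an analytic function built from $\phi$ and $\chi$. The width bounds $G$ on a strip around the imaginary axis, so the Taylor remainder of $G$ does not depend on the past. At zeroth order, $G(0)=\ip{\chi}{V\phi}$. If these vectors are at distance $p$, this yields a \emph{surplus} of entropy of order $p^2/\theta$. At first order we find the change of von Neumann entropy on the input $\phi$, up to an error $O(p)$. The surplus absorbs this error at a cost $O(\theta)$, and enough of it remains to handle testing.

The tilt comes from the fixed-point equation of Hayashi and Tomamichel~\cite{HT}. Cheng and Tomamichel~\cite{CT} compared tilted states with admissible channel outputs to prove strong converses for channel capacities. Complex interpolation was applied to sandwiched R\'enyi quantities by Beigi~\cite{Bei}. Our estimate of the first-order term is an instance of the commutator argument of Rochberg and Weiss~\cite{RW}, and amortised quantities like \eqref{eq:gain} go back to~\cite{BHLS}. The new step is the use of the surplus to obtain a chain rule that is uniform in the past.

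\paragraph{Sample application: announcements that depend on the memory.}
Suppose a device announces a register $B_i$ in each round, for example whether the round is post-selected. Such announcements can reveal earlier outputs~\cite{SW}, and the Markov condition fails. In this setting $h=h^B$, so the optimal contribution is the single-letter quantity $\min_\omega[H(A|BP)-I(B:P)]$. Entropy and leakage are evaluated on the \emph{same} input. Section~\ref{sec:app} contains an example in which this gives $\log d$ per round while separate optimisation gives zero. It also treats coherent crosstalk and the capacity of bipartite gates.

\paragraph{Future work.}
We have no bound on the dimensions needed in \eqref{eq:gain} in general, so $h^B$ is the practical choice for numerical work. We also do not know whether the $\hmax$ condition in \eqref{eq:width} is needed in option (a). For cryptographic use, the next step would be to reduce the constants.

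\section{Preliminaries}

\subsection{Notation}
All systems are finite-dimensional, and identity maps are left implicit. For a vector $\psi$, not necessarily normalised, $\psi_Y$ is the marginal of $|\psi\rangle\langle\psi|$ on $Y$. Powers and logarithms of positive semidefinite operators are taken on the support and vanish on the kernel. Inner products are linear in the second argument. For unit vectors, $\angle(\zeta,\nu)=\arccos|\ip\zeta\nu|$. The purified distance $\dist(\rho,\sigma)=(1-\|\sqrt\rho\sqrt\sigma\|_1^2)^{1/2}$ is a metric on states, is non-increasing under channels, and equals $\sin\angle$ on pure states.

\subsection{R\'enyi entropy}
Throughout, $\alpha>1$ and $\theta\in(0,1)$ are related by $\theta=1-1/\alpha$. For nonzero $\rho_{XY}\ge0$ we put
\[
\sH(\rho)\coloneqq-\frac1\theta\log\inf_{\sigma_Y}\big\|\sigma_Y^{-\theta/2}\rho_{XY}\,\sigma_Y^{-\theta/2}\big\|_\alpha,
\]
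where $\sigma_Y$ runs over states whose support contains that of $\rho_Y$. For normalised $\rho$, this is the sandwiched conditional entropy $\hau(X|Y)_\rho$~\cite{MDSFT,WWY}. The definition gives
\begin{equation}\label{eq:mono}
\sH(c\rho)=\sH(\rho)-\tfrac1\theta\log c,\qquad \rho\le\rho'\ \Longrightarrow\ \sH(\rho)\ge\sH(\rho').
\end{equation}
For a vector $\psi$ on $XYZ$ we write $\sH(\psi)=\sH(\psi_{XY})$. If $X$ is trivial, then $\sH(\psi)=-\frac1\theta\log\|\psi\|^2$.

Recall that $e^{-\hmin(X|Y)_\rho}$ is the least $c$ with $\rho_{XY}\le c\,\one_X\otimes\sigma_Y$ for some state $\sigma_Y$, and that $\hmax(X|Y)=-\hmin(X|Z)$ for pure states on $XYZ$. Smoothing is in purified distance. We use data processing for all these entropies~\cite{Tom}. By~\cite[Lemma B.10]{DFR} and $\alpha-1\ge\theta$, for $\alpha\in(1,2]$ and $\eps\in(0,1)$,
\begin{equation}\label{eq:smooth}
\hmin^\eps(X|Y)\ge\hau(X|Y)-\tfrac1\theta\log(2/\eps^2).
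\end{equation}

We also need a continuity bound. Variance bounds of the following kind appear in~\cite{DF}, and their integration along a path of purifications in~\cite{TT}.

\begin{lemma}\label{lem:lip}
For unit vectors $\zeta,\nu$ on $XYZ$,
\[
\|(\log\zeta_Y-\log\zeta_Z)\zeta\|\le\log(2d_X),\qquad
|H(X|Y)_\zeta-H(X|Y)_\nu|\le2\log(2d_X)\,\angle(\zeta,\nu).
\]
\end{lemma}
\begin{proof}
Let $J=\log\zeta_Y-\log\zeta_Z$. The $XY$-marginal of $\zeta_Z^{-1/2}\zeta$ is a projector, so $\ip\zeta{e^J\zeta}\le\Tr[\one_X\otimes\zeta_Y]=d_X$. By symmetry the same holds for $e^{-J}$. As $x\mapsto\cosh\sqrt x$ is convex, $\cosh\|J\zeta\|\le\ip\zeta{\cosh(J)\zeta}\le d_X$. This proves the first claim.

After adjusting a phase, join $\zeta$ to $\nu$ by a unit-speed great circle $\zeta^t$ of length $\angle(\zeta,\nu)$. Its marginals are analytic in $t$, so their ranks are constant outside a finite set. Outside this set, the continuous function $H(X|Y)=H(Z)-H(Y)$ has derivative $2\re\ip{\partial_t\zeta^t}{(\log\zeta^t_Y-\log\zeta^t_Z)\zeta^t}$. Now use the first claim and integrate.
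\end{proof}

\subsection{Tilting}
For a unit vector $\phi$ on a space with a fixed partition $X|Y|Z$, and for $z\in\mathbb C$, define
\[
\phi(z)\coloneqq\phi_Y^{z/2}\phi_Z^{-z/2}\phi,\qquad
\dot\phi\coloneqq\phi'(0)=\tfrac12(\log\phi_Y-\log\phi_Z)\phi.
\]
For real $t$, the vector $\phi(\ii t)$ is normalised and has marginals $\phi_Y$ and $\phi_Z$. Moreover,
\begin{equation}\label{eq:basic}
\ip{\phi(-\bar z)}{\phi(z)}=1,\qquad \ip\phi{\dot\phi}=\tfrac12H(X|Y)_\phi.
\end{equation}
The next lemma restates~\cite[Lemma 5]{HT} and~\cite[Lemma 6]{CT}. We include a short proof.

\begin{lemma}\label{lem:tilt}
For every nonzero vector $\psi$ on $XYZ$ there is a unit vector $\phi$, called a \emph{tilt} of $\psi$, such that
\[
\psi=e^{-\theta\sH(\psi)/2}\,\phi(\theta).
\]
\end{lemma}
\begin{proof}
By scaling, assume $\sH(\psi)=0$. By data processing we may restrict $Y$ to the support of $\psi_Y$. The norm defining $\sH$ then diverges as $\sigma$ approaches a singular state, so it has a minimiser $\sigma>0$. Put $u=\sigma^{-\theta/2}\psi$ and $\phi=u_Z^{(\alpha-1)/2}u$. The Schmidt decomposition across $XY|Z$ shows that $\phi_Z=u_Z^\alpha$ and $\phi_{XY}=u_{XY}^\alpha$. Hence $\|\phi\|=1$ and $\psi=\sigma^{\theta/2}\phi_Z^{-\theta/2}\phi$.

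It remains to show $\sigma=\phi_Y$. For invertible $S$ on $Y$, let
\[
\Phi(S)=\tfrac1\alpha\log\Tr[(S\psi_{XY}S^\dagger)^\alpha]+\theta\log\Tr[(SS^\dagger)^{-1/\theta}].
\]
This function is unchanged by rescaling $S$ or multiplying it from the left by a unitary. By the polar decomposition, it is therefore minimal at $\sigma^{-\theta/2}$. For Hermitian $O$, the derivative of $\Phi(e^{tO}\sigma^{-\theta/2})$ at $t=0$ is $2\Tr[O(\phi_Y-\sigma)]$. It must vanish for all $O$.
\end{proof}

\section{Chain rules without non-signalling}

For testing, we need versions of $h$ and $h^B$ that depend on the input. Let $\Gamma_\cM(\omega_{RE})$ be the infimum in \eqref{eq:gain} restricted to extensions of $\omega_{RE}$. For a splitting $E'=BK$, let
\[
\Gamma^B_\cM(\omega_{RE})\coloneqq H(A|E'P)-I(B:P|K)=H(AB|KP)-H(B|K),
\]
evaluated on the output of $\cM$ for a purification of $\omega_{RE}$.

\begin{definition}
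An \emph{$\ell$-rating} of a round $\cM$ is a function $\Gamma$ of one of two kinds: (a) $\Gamma=\Gamma_\cM$, where $w(\cM)\le\ell$; or (b) $\Gamma=\Gamma_\cM^B$, for a splitting with $\log(d_Ad_B^2)\le\ell$. We always write $L=\ell+2$.
\end{definition}

The goal of this section is the following chain rule.

\begin{theorem}\label{thm:chain}
Let $\Gamma$ be an $\ell$-rating of $\cM:RE\to AR'E'$, and let $0<\theta\le1/(6L)$. For every state $\rho_{XRE}$,
\[
\hau(XA|E')_{\cM(\rho)}\ge\hau(X|E)_\rho+\inf_\omega\Gamma(\omega)-14\,\theta L^2.
\]
\end{theorem}

\subsection{Properties of the gain and the width}

\begin{lemma}\label{lem:prop}
Let $\cM:RE\to AR'E'$ be a round.
\begin{enumerate}
\item $h(\cM)$ and $w(\cM)$ do not change if $\cM$ is tensored with the identity on additional memory or side information. For consecutive rounds, $h(\cN\circ\cM)\ge h(\cN)+h(\cM)$.
\item $w(\cM)\le\log d_A+2\log\max\{d_E,d_{E'}\}$.
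\item For every splitting, $\Gamma^B_\cM(\omega)\le\Gamma_\cM(\omega)\le H(A|E'P)_{\cM(\omega)}$, and the first two functions are convex. If $B$ is trivial, all three coincide. If $E$ and $K$ are trivial, the first two coincide.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Idle side information can be absorbed into $\tE$, and idle memory enters none of the entropies. The entropy change over two rounds is the sum of the two changes.

(ii) The inequalities $\rho_{ST}\le d_S\one_S\otimes\rho_T$, valid for all positive $\rho_{ST}$, give
\begin{gather*}
\hmin(XA|Y)\ge\hmin(X|Y)-\log d_A\ge\hmin(X|YA)-\log d_A,\\
\hmin(X|YB)\ge\hmin(X|Y)-2\log d_B.
\end{gather*}
By duality, $\hmax(XA|Y)\le\hmax(X|Y)+\log d_A$ and $\hmax(X|Y)\le\hmax(X|YB)+2\log d_B$. The round does not change the marginal on $X\tE$, so with data processing we obtain
\begin{align*}
\hmin(XA|E'\tE)&\ge\hmin(X|\tE)-\log(d_Ad_{E'}^2)\ge\hmin(X|E\tE)-\log(d_Ad_{E'}^2),\\
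\hmax(XA|E'\tE)&\le\hmax(X|\tE)+\log d_A\le\hmax(X|E\tE)+\log(d_Ad_E^2).
\end{align*}

(iii) Since $K$ is produced by a channel on $E$, we have $H(X|E\tE)\le H(X|K\tE)$. For any extension of $\omega_{RE}$, the bracket in \eqref{eq:gain} is therefore at least
\begin{equation}\label{eq:ssa}
H(XA|BK\tE)-H(X|K\tE)=H(AB|XK\tE)-H(B|K\tE)\ge H(AB|KP)-H(B|K).
\end{equation}
The last step is strong subadditivity, with $P$ chosen to contain $X\tE$. This proves the first inequality. For the second, take $X$ trivial and $\tE=P$. If $B$ is trivial, the outer expressions agree. If $E$ and $K$ are trivial, taking $X=P$ and $\tE$ trivial gives $H(PA|B)-H(P)=H(AB|P)-H(B)$.

Convexity of $\Gamma_\cM$ follows by mixing extensions and adding a classical flag to $\tE$. For $\Gamma^B_\cM$, write $H(AB|KP)=-H(AB|R'F)$ with $F$ the environment of $\cM$, and use concavity of conditional entropy.
\end{proof}

\subsection{Chain rule for isometries of bounded width}

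Let $V:XYZ\to X'Y'Z'$ be an isometry between partitioned spaces. We say that $V$ has width at most $\ell\ge 0$ if, for all unit vectors $\psi$,
\begin{align}
\hmin(X'|Y')_{V\psi}&\ge\hmin(X|Y)_\psi-\ell,\label{eq:w1}\\
\hmin(X'|Z')_{V\psi}&\ge\hmin(X|Z)_\psi-\ell.\label{eq:w2}
\end{align}
For a Stinespring isometry $V:RE\to AR'E'F$ of a round $\cM$, and any idle systems $X,\tE,\tilde F$, we use the partitions
\begin{equation}\label{eq:part}
X|Y|Z=X\,|\,E\tE\,|\,R\tilde F,\qquad X'|Y'|Z'=XA\,|\,E'\tE\,|\,R'F\tilde F.
\end{equation}
By duality, $V$ then has width at most $w(\cM)$.

\begin{lemma}\label{lem:strip}
For unit vectors $\phi$ on $XYZ$ and $\chi$ on $X'Y'Z'$, the function
\[
G(z)=\ip{\chi(-\bar z)}{V\phi(z)}
\]
is entire. Condition \eqref{eq:w1} implies $|G(z)|\le e^{\ell|\re z|/2}$ for $0\le\re z\le1$. Condition \eqref{eq:w2} implies the same bound for $-1\le\re z\le0$. If $\phi$ and $\chi$ are tilts of $\psi$ and $V\psi$, then $G(\theta)>0$ and
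\begin{equation}\label{eq:Gtheta}
\sH(V\psi)-\sH(\psi)=-\tfrac2\theta\log G(\theta).
\end{equation}
\end{lemma}
\begin{proof}
The function $G$ is a finite linear combination of exponentials $e^{cz}$ with real $c$. So it is entire and bounded on vertical strips. On the imaginary axis, $|G|\le1$ by Cauchy--Schwarz.

Let $\re z=1$. The $XY$-marginal of $\phi_Z^{-z/2}\phi$ is a projector, so $\phi(z)_{XY}\le\one_X\otimes\phi_Y$. By \eqref{eq:w1} and homogeneity, $(V\phi(z))_{X'Y'}\le e^\ell\one_{X'}\otimes\sigma_{Y'}$ for some state $\sigma$. Thus $V\phi(z)=\sigma^{1/2}v$ for a vector $v$ with $v_{X'Y'}\le e^\ell\one$, and hence $v_{Z'}\le e^\ell\one$. It follows that
\[
|G(z)|^2=\big|\ip{\sigma^{1/2}\chi_{Y'}^{-\bar z/2}\chi}{\chi_{Z'}^{z/2}v}\big|^2
\le\Tr[\sigma\chi_{Y'}^0]\,\Tr[\chi_{Z'}v_{Z'}]\le e^\ell.
\]
The three-lines theorem gives the bound on the right strip. Exchanging $Y$ with $Z$ and $Y'$ with $Z'$ replaces $G(z)$ by $G(-z)$, which gives the bound on the left strip. Finally, \eqref{eq:Gtheta} follows from Lemma~\ref{lem:tilt} and \eqref{eq:basic}.
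\end{proof}

Taking $V$ to be the identity and $\ell=0$, we get for any two unit vectors on the same partitioned space
\begin{equation}\label{eq:pair}
|\ip{\chi(-\bar z)}{\eta(z)}|\le1\qquad(|\re z|\le1).
\end{equation}
We can now prove the central estimate.

\begin{lemma}\label{lem:core}
Let $V$ have width at most $\ell$, and put $\Delta(\phi)=H(X'|Y')_{V\phi}-H(X|Y)_\phi$. Then $|\Delta(\phi)|\le\ell$ for every unit vector $\phi$. If $0<\theta\le1/(6L)$ and $\phi,\chi$ are tilts of $\psi,V\psi$, then
\[
\sH(V\psi)-\sH(\psi)\ge\Delta(\phi)+\frac{\dist(\chi,V\phi)^2}{4\theta}-9\,\theta L^2.
\]
\end{lemma}
\begin{proof}
Fix a unit vector $\phi$, and write $\Delta=\Delta(\phi)$, $\eta=V\phi$ and $\xi=V\dot\phi-\dot\eta$. By \eqref{eq:basic}, $\ip\eta\xi=-\Delta/2$. For the moment, let $\chi$ be an arbitrary unit vector, and set
\[
G(z)=\ip{\chi(-\bar z)}{V\phi(z)},\quad G_0(z)=\ip{\chi(-\bar z)}{\eta(z)},\quad a=\ip\chi\eta,\quad p=\sqrt{1-|a|^2}.
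\]
The terms containing $\dot\chi$ are the same in $G'(0)$ and $G_0'(0)$. Therefore
\begin{equation}\label{eq:deriv}
G(0)=G_0(0)=a,\qquad G'(0)=G_0'(0)+\ip\chi\xi.
\end{equation}
By \eqref{eq:pair}, $|G_0|\le1$ on the unit disc, so the Schwarz--Pick lemma gives $|G_0'(0)|\le p^2$. By Lemma~\ref{lem:strip}, $|G|\le e$ on the disc of radius $2/L\le1$. Cauchy's estimates and $\theta L/2\le1/12$ give
\begin{equation}\label{eq:taylor}
|G'(0)|\le\frac{eL}2,\qquad
|G(\theta)-a-\theta G'(0)|\le e\,\frac{(\theta L/2)^2}{1-\theta L/2}\le\frac34\theta^2L^2.
\end{equation}

We now make three choices of $\chi$. First take $\chi=\eta$. Then $G(0)=1$ and $G'(0)=-\Delta/2$. Since $|G(x)|\le e^{\ell|x|/2}$ for $x\in[-1,1]$, we obtain $|\Delta|\le\ell$.

Next take $\chi$ parallel to $\xi$. Then \eqref{eq:deriv} and \eqref{eq:taylor} give $\|\xi\|\le eL/2+1\le1.86L$, using $L\ge2$.

Finally, let $\phi$ and $\chi$ be the tilts in the statement. Decomposing $\chi$ and $\xi$ along $\eta$ and its orthogonal complement shows that $|\ip\chi\xi+a\Delta/2|\le p\|\xi\|$. We have $|a|\le1-p^2/2$, $1-\theta\Delta/2\ge11/12$ and $\theta\le1/12$. Hence
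\begin{align*}
G(\theta)&\le|a|\,(1-\theta\Delta/2)+\theta p^2+1.86\,\theta Lp+\tfrac34\theta^2L^2\\
&\le1-\theta\Delta/2-\tfrac38p^2+1.86\,\theta Lp+\tfrac34\theta^2L^2\\
&\le1-\theta\Delta/2-\tfrac18p^2+\tfrac92\theta^2L^2,
\end{align*}
where the last line uses $1.86\,\theta Lp\le p^2/4+3.46\,\theta^2L^2$. Insert this into \eqref{eq:Gtheta} and use $-\log x\ge1-x$.
\end{proof}

\subsection{Removing the dependence on Eve's dimension}

A non-signalling round can have large width, for instance if Eve discards a large system. For ratings of kind (b) we therefore separate such operations from the release of $A$ and $B$. The following statement covers both kinds and retains part of the surplus.

\begin{proposition}\label{prop:robust}
Let $\Gamma$ be an $\ell$-rating of $\cM$, let $V$ be a Stinespring isometry with the partitions \eqref{eq:part}, and let $0<\theta\le1/(6L)$. Let $\psi\ne0$, and let $\phi,\chi$ be tilts of $\psi,V\psi$. Then there is a unit vector $\omega$ on $XYZ$ with $\omega_Y=\phi_Y$ and $\omega_Z=\phi_Z$ such that
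\[
\sH(V\psi)-\sH(\psi)\ge\Gamma(\omega_{RE})+\frac{\dist\big(\chi_{Z'},(V\omega)_{Z'}\big)^2}{8\theta}-14\,\theta L^2.
\]
\end{proposition}
\begin{proof}
For kind (a), take $\omega=\phi$ and apply Lemma~\ref{lem:core}.

For kind (b), give the output space the intermediate partition $X|Y_1|Z_1=X\,|\,K\tE\,|\,ABZ'$. Let $\sH_1(V\psi)$ and $\zeta$ be the entropy and a tilt of $V\psi$ for this partition. The notation $\zeta(z)$ also refers to it.

\emph{Step 1: releasing $A$ and $B$.} The identity map from the intermediate partition to the final one moves $A$ to the output and $B$ to the side information. By Lemma~\ref{lem:prop}(i) and (ii), it has width at most $\log(d_Ad_B^2)\le\ell$. Lemma~\ref{lem:core} gives
\begin{equation}\label{eq:s1}
\sH(V\psi)-\sH_1(V\psi)\ge D(\zeta)+\frac{\dist(\chi,\zeta)^2}{4\theta}-9\theta L^2,
\end{equation}
where $D(\nu)\coloneqq H(AB|XY_1)_\nu-H(B|Y_1)_\nu$. By Lemma~\ref{lem:lip}, $D$ is Lipschitz with respect to $\angle$, with constant $2\log(4d_Ad_B^2)\le2L$.

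\emph{Step 2: the non-signalling part.} Viewed as a map into the intermediate partition, $V$ satisfies \eqref{eq:w1} with $\ell=0$, by the definition of a splitting and data processing. So $G(z)=\ip{\zeta(-\bar z)}{V\phi(z)}$ is bounded by $1$ on the strip $0\le\re z\le1$. Choose $t\in[-3\theta,3\theta]$ maximising $|G(\ii t)|$, and set
\[
\omega=\phi(\ii t),\qquad \beta=\angle(\zeta(\ii t),V\omega).
\]
Then $\omega$ has the required marginals and $|G(\ii t)|=\cos\beta$. This is positive because $G\not\equiv0$.

Let $\gamma(z)$ be the angle subtended at $z$ by the segment $[-3\theta\ii,3\theta\ii]$. The function $u(z)=(\gamma(z)-6\theta\re z)/\pi$ is bounded and harmonic in the open strip. Its boundary value is $1$ on the interior of the segment and $0$ on the imaginary axis outside the segment. On $\re z=1$ we have $\gamma\le6\theta$, so $u\le0$. Thus $\log|G|\le u\log\cos\beta$ on the boundary, apart from the two endpoints of the segment. The extended maximum principle for subharmonic functions that are bounded above gives the same inequality inside the strip. Since $u(\theta)=(2\arctan3-6\theta^2)/\pi\ge3/4$, equation \eqref{eq:Gtheta} yields
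\begin{equation}\label{eq:s2}
\sH_1(V\psi)-\sH(\psi)\ge-\frac3{2\theta}\log\cos\beta\ge\frac{3\beta^2}{4\theta}.
\end{equation}

\emph{Step 3: passing from $\zeta$ to $V\omega$.} Let $J=\log\zeta_{XY_1}-\log\zeta_{Z'}$. By Lemma~\ref{lem:lip}, $\|J\zeta\|\le\log(2d_Ad_B)\le L$. Since $\zeta_{Z_1}^{-\ii t/2}\zeta=\zeta_{XY_1}^{-\ii t/2}\zeta$, we have
\[
\zeta(\ii t)=\big(e^{\frac{\ii t}2\log\zeta_{Y_1}}\otimes e^{-\frac{\ii t}2\log\zeta_{Z'}}\big)\,e^{-\ii tJ/2}\zeta.
\]
The two unitaries in brackets act on $Y_1$ and on $Z'$, so they do not change $D$. The curve from $\zeta$ to $e^{-\ii tJ/2}\zeta$ generated by $J$ has length $|t|\,\|J\zeta\|/2\le3\theta L/2$. Using the Lipschitz bound twice, and then \eqref{eq:ssa}, we find
\begin{equation}\label{eq:s3}
D(\zeta)\ge D(V\omega)-3\theta L^2-2L\beta\ge\Gamma^B_\cM(\omega_{RE})-5\theta L^2-\frac{\beta^2}{2\theta}.
\end{equation}
Combining \eqref{eq:s1}--\eqref{eq:s3} gives
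\[
\sH(V\psi)-\sH(\psi)\ge\Gamma^B_\cM(\omega_{RE})+\frac{\dist(\chi,\zeta)^2+\beta^2}{4\theta}-14\theta L^2.
\]
The vectors $\zeta$ and $\zeta(\ii t)$ have the same marginal on $Z_1$, hence on $Z'$. So $\dist(\chi_{Z'},(V\omega)_{Z'})\le\dist(\chi,\zeta)+\beta$, and the claim follows from $x^2+y^2\ge(x+y)^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Apply Proposition~\ref{prop:robust} to a purification of $\rho_{XRE}$ on $XRE\tilde F$, with $\tE$ trivial, and drop the distance term.
\end{proof}

\section{Entropy accumulation for arbitrary channels}

\subsection{Accumulation without testing}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $0<\theta\le1/(6L)$. Apply Theorem~\ref{thm:chain} to round $i$ with $X=A^{i-1}$, and sum over $i$. The initial entropy is zero because $X$ is trivial. With \eqref{eq:smooth}, we obtain
\[
\hmin^\eps(A^n|E_n)\ge\sum_ih_i-14n\theta L^2-\lambda/\theta.
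\]
For any $W,T>0$, the choice $\theta=\min\{1/T,\sqrt{\lambda/(nW)}\}$ satisfies
\begin{equation}\label{eq:choose}
n\theta W+\lambda/\theta\le2\sqrt{nW\lambda}+T\lambda.
\end{equation}
Take $W=14L^2$ and $T=6L$, and note that $2\sqrt{14}<8$.
\end{proof}

\subsection{Accumulation with testing and marginal constraints}

Now let $\cM_i:R_{i-1}E_{i-1}\to C_iA_iR_iE_i$ be arbitrary channels, where $C_i$ is classical with finite alphabet $\cC$. Let $\Gamma_i$ be an $\ell$-rating of $\Tr_{C_i}\circ\,\cM_i$. We assume no relation between $C^n$ and $A^nE_n$.

To include marginal constraints, let $Q_1,\dots,Q_n$ be distinct tensor factors, each belonging to $R_0$ or to $E_0$, such that $Q_i$ is idle before round $i$. Suppose the initial state satisfies $\rho^0_{Q_1\dots Q_n}=\sigma_1\otimes\dots\otimes\sigma_n$. Fix Hermitian operators $\Lambda_i$ on $Q_i$ with $\Tr[\Lambda_i\sigma_i]=0$ and $\|\Lambda_i\|_\infty\le\kappa$. For a process without such constraints, take all $Q_i$ trivial and $\kappa=0$.

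\begin{definition}
An affine function $f$ on probability distributions over $\cC$ is a \emph{min-tradeoff function} if, for all $i$ and all states $\omega$ on $R_{i-1}E_{i-1}$,
\begin{equation}\label{eq:tradeoff}
f\big(\cM_i(\omega)_{C_i}\big)\le\Gamma_i(\omega)+\Tr[\Lambda_i\omega_{Q_i}].
\end{equation}
\end{definition}

Write $f_c$ for the value of $f$ on the point mass at $c$. Let $\Sigma$ be the set of all distributions $\cM_i(\omega)_{C_i}$. As in~\cite{DF,MFSR}, the bound depends on
\[
\Var(f)=\max_{q\in\Sigma}\sum_cq(c)\big(f_c-f(q)\big)^2,\qquad b=\max_cf_c-\min_{q\in\Sigma}f(q).
\]
We denote the empirical distribution of $c^n$ by $\mathsf{freq}(c^n)$.

\begin{theorem}\label{thm:test}
In this setting, let $f$ be a min-tradeoff function and $\rho=\cM_n\circ\dots\circ\cM_1(\rho^0)$. Let $\Omega\subseteq\cC^n$ have positive probability, and put
\[
h_\Omega=\min_{c^n\in\Omega}f(\mathsf{freq}(c^n)),\qquad W=14L^2+17\,\Var(f)+\kappa^2/2,\qquad T=\max\{6L,20b\}.
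\]
For $0<\theta\le1/T$,
\begin{equation}\label{eq:testrenyi}
\hau(A^n|E_n)_{\rho_{|\Omega}}\ge nh_\Omega-n\theta W-\frac1\theta\log\frac1{\Pr[\Omega]}.
\end{equation}
Consequently, for $\eps\in(0,1)$ and $\lambda=\log\frac2{\eps^2\Pr[\Omega]}$,
\[
\hmin^\eps(A^n|E_n)_{\rho_{|\Omega}}\ge nh_\Omega-2\sqrt{nW\lambda}-T\lambda.
\]
\end{theorem}

We handle the statistics with exponential weights, as in quantum probability estimation~\cite{ZFK,AHT}. Here the weights act on the purifying system $Z$, which is why $C^n$ need not be recoverable.

\begin{lemma}\label{lem:weight}
Let $\phi$ be a tilt of $\psi$, and put $s=\alpha-1$.
\begin{enumerate}
\item For Hermitian $O$ on $Z$, \ $\sH(e^{\theta O/2}\psi)\ge\sH(\psi)-\frac1s\log\Tr[\phi_Ze^{sO}]$.
\item For Hermitian $O$ on $Y$ or on $Z$, \ $\sH(e^{\theta O/2}\psi)\le\sH(\psi)-\ip\phi{O\phi}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By scaling, assume $\sH(\psi)=0$, so that $\psi=\phi(\theta)$. Put $S=e^{\theta O/2}$.

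(i) Use $\sigma=\phi_Y$ in the definition of $\sH(S\psi)$. The vector $\phi_Y^{-\theta/2}S\psi$ has $Z$-marginal $S\phi_Z^{1/\alpha}S$, whose nonzero spectrum is that of its $XY$-marginal. The Araki--Lieb--Thirring inequality~\cite{Ara} and $\alpha\theta=s$ give
\[
e^{-s\sH(S\psi)}\le\Tr[(S\phi_Z^{1/\alpha}S)^\alpha]\le\Tr[S^\alpha\phi_ZS^\alpha]=\Tr[\phi_Ze^{sO}].
\]

(ii) Apply Lemma~\ref{lem:tilt} to $S\psi$, and then \eqref{eq:pair}. This gives
\[
e^{-\theta\sH(S\psi)/2}\ge|\ip{\phi(-\theta)}{S\phi(\theta)}|=\ip\phi{S\phi}\ge e^{\theta\ip\phi{O\phi}/2}.
\]
The equality is cyclicity of the trace on the system where $S$ acts. The last step is Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:classical}
Let $q\in\Sigma$, let $r$ be any distribution on $\cC$, and let $0<\theta\le1/T$. With $s=\alpha-1$,
\[
\frac1s\log\sum_cr(c)e^{sf_c}\le f(q)+\frac{\dist(r,q)^2}{8\theta}+17\,\theta\,\Var(f).
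\]
\end{lemma}
\begin{proof}
Put $p=\dist(r,q)$, $v=\Var(f)$, $x_c=s(f_c-f(q))$ and $g_c=(e^{x_c}-1)/s$. The left-hand side is at most $f(q)+\E_rg$. Since $s\le12\theta/11$, we have $x_c\le sb\le3/55$. In this range, $|e^x-1|\le1.06|x|$ and $0\le e^x-1-x\le0.53x^2$. Therefore
\[
0\le\E_qg\le0.53\,sv,\qquad\E_qg^2\le1.06^2v,\qquad g_c\le1.06\,b.
\]
Write $\sqrt r=\sqrt{1-p^2}\sqrt q+pu$ with $\|u\|_2\le1$. Expanding the square and using Cauchy--Schwarz gives
\[
\E_rg\le0.53\,sv+2.12\,p\sqrt v+1.06\,bp^2.
\]
The three terms are at most $0.6\,\theta v$, \ $0.072\,p^2/\theta+15.7\,\theta v$, and $0.053\,p^2/\theta$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $\Psi_0$ purify $\rho^0$ on a system $F_0$. Let $V_i$ dilate $\cM_i$ with environment $F_i$, and set $\Psi_i=V_i\Psi_{i-1}$. After round $i$ we use the partition $A^i\,|\,E_i\,|\,R_iC^iF_0\dots F_i$. With $O_i=\sum_cf_c|c\rangle\langle c|_{C_i}$, define
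\[
\psi_i=\prod_{j\le i}e^{\theta O_j/2}\prod_{j>i}e^{\theta\Lambda_j/2}\,\Psi_i.
\]
The marginal constraint and Hoeffding's lemma give
\[
\sH(\psi_0)=-\frac1\theta\sum_j\log\Tr[\sigma_je^{\theta\Lambda_j}]\ge-n\theta\kappa^2/2.
\]

Fix $i$, and let $\psi=e^{-\theta\Lambda_i/2}\psi_{i-1}$. The isometry $V_i$ does not act on $C^{i-1}$ or on $Q_j$ for $j>i$, so $\psi_i=e^{\theta O_i/2}V_i\psi$. Apply Proposition~\ref{prop:robust} to $\psi$ and the round $\Tr_{C_i}\circ\,\cM_i$, obtaining $\phi$, $\chi$ and $\omega$. Let $q\in\Sigma$ and $r$ be the distributions obtained by measuring $C_i$ on $V_i\omega$ and on $\chi$. As $Q_i$ lies in $Y$ or in $Z$, we have $\omega_{Q_i}=\phi_{Q_i}$. Then
\begin{align*}
\sH(\psi)-\sH(\psi_{i-1})&\ge\Tr[\Lambda_i\omega_{Q_i}],\\
\sH(V_i\psi)-\sH(\psi)&\ge\Gamma_i(\omega_{R_{i-1}E_{i-1}})+\frac{\dist(r,q)^2}{8\theta}-14\theta L^2,\\
\sH(\psi_i)-\sH(V_i\psi)&\ge-f(q)-\frac{\dist(r,q)^2}{8\theta}-17\theta\,\Var(f).
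\end{align*}
The first line is Lemma~\ref{lem:weight}(ii), the second is Proposition~\ref{prop:robust}, and the third combines Lemma~\ref{lem:weight}(i) with Lemma~\ref{lem:classical}. When we add them, the distance terms cancel. Using \eqref{eq:tradeoff} and summing over $i$ gives $\sH(\psi_n)\ge-n\theta W$.

Write $\rho_{C^nA^nE_n}=\sum_{c^n}|c^n\rangle\langle c^n|\otimes\rho^{c^n}_{A^nE_n}$. Because $f$ is affine,
\[
(\psi_n)_{A^nE_n}=\sum_{c^n}e^{\theta nf(\mathsf{freq}(c^n))}\rho^{c^n}_{A^nE_n}\ge e^{\theta nh_\Omega}\Pr[\Omega]\,\rho_{A^nE_n|\Omega}.
\]
Now \eqref{eq:mono} gives \eqref{eq:testrenyi}. The min-entropy bound follows from \eqref{eq:smooth} and \eqref{eq:choose}.
\end{proof}

\begin{remark}
The $\Lambda_i$ are Lagrange multipliers. The function $m_i(\tau)=\inf\{\Gamma_i(\omega):\omega_{Q_i}=\tau\}$ is finite and convex. If $\sigma_i$ has full rank, a subgradient at $\sigma_i$ provides a $\Lambda_i$ with $\Tr[\Lambda_i\sigma_i]=0$ and $\Gamma_i(\omega)+\Tr[\Lambda_i\omega_{Q_i}]\ge m_i(\sigma_i)$ for all $\omega$. So the constant $\min_im_i(\sigma_i)$ is a min-tradeoff function. This is a marginal-constrained rate of the type studied in~\cite{AT,FKRV}, now with hidden memory and signalling. Our error term depends on the size of the multipliers through $\kappa$.
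\end{remark}

\subsection{Optimality of the rate}

Fix $\eps\in(0,1)$ and a round $\cM$. Call a number $g$ \emph{admissible} for $\cM$ if the following holds for every finite family of non-signalling rounds. Every $n$-round process built from $\cM$ and members of the family, each possibly tensored with idle systems, satisfies
\[
\hmin^\eps(A^n|E_n)\ge\sum_ig_i-o(n).
\]
Here $g_i=g$ for a use of $\cM$, and $g_i=\hns(\cN)$ for a use of a member $\cN$ of the family.

\begin{theorem}\label{thm:opt}
A number $g$ is admissible for $\cM$ if and only if $g\le h(\cM)$. In particular, $\hns(\cM)$ is admissible if and only if $\hns(\cM)=h(\cM)$.
\end{theorem}
\begin{proof}
If $g\le h(\cM)$, apply Theorem~\ref{thm:main}. By Lemma~\ref{lem:prop}, $h=\hns$ on the family, idle systems do not matter, and $\ell$ can be chosen independently of $n$.

Conversely, let $g$ be admissible and take any state $\omega_{XRE\tE}$. Let $\cP$ be the round with trivial input that prepares $\omega$, with output $X$, memory $R$ and side information $E\tE$. It is non-signalling, and $\hns(\cP)=H(X|E\tE)_\omega$. Apply $\cP$ and then $\cM$, and repeat this $m$ times on fresh registers. The final state is $\cM(\omega)^{\otimes m}$. By the two-sided AEP~\cite{TCR,TH}, its smooth min-entropy is $mH(XA|E'\tE)_{\cM(\omega)}+O(\sqrt m)$. Admissibility gives $H(XA|E'\tE)_{\cM(\omega)}\ge H(X|E\tE)_\omega+g$. Since $\omega$ was arbitrary, $g\le h(\cM)$. The last assertion uses $h\le\hns$, from Lemma~\ref{lem:prop}(iii).
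\end{proof}

\section{Sample applications}\label{sec:app}

\subsection{Announcements without a Markov condition}

We first return to the model of the original EAT.

\begin{corollary}\label{cor:markov}
Let $\cM_i:R_{i-1}\to A_iB_iR_i$ be arbitrary channels, and let $L=2+\max_i\log(d_{A_i}d_{B_i}^2)$. For every initial state $\rho^0_{R_0E}$, every $\eps\in(0,1)$ and $\lambda=\log(2/\eps^2)$,
\[
\hmin^\eps(A^n|B^nE)\ge\sum_{i=1}^n\min_{\omega_{R_{i-1}}}\big[H(A_i|B_iP)-I(B_i:P)\big]_{\cM_i(\omega)}-L\big(8\sqrt{n\lambda}+6\lambda\big).
\]
Each summand is the largest admissible number for its round.
\end{corollary}
\begin{proof}
Take $E_i=B^iE$, so that $E_{i-1}$ is idle in round $i$. By Lemma~\ref{lem:prop}, this round has width at most $L-2$, and its gain is the $i$-th summand. Apply Theorems~\ref{thm:main} and~\ref{thm:opt}.
\end{proof}

For comparison, without sampling the bound of~\cite[Theorem 2.1]{SR} subtracts $2\log d_B$ per round, or $\log d_B$ for classical $B$. In each case this is an upper bound on $I(B:P)$.

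As an example, let $d\ge2$, and let the device measure a value $r\in\{0,1,\dots,d\}$ stored in its memory. If $r=0$, it draws $A$ and $B$ independently and uniformly from $d$ values each. Otherwise it draws $A$ uniformly from $d^2$ values and announces $B=r$. It then updates its memory arbitrarily, for instance by storing part of $A$. This round is signalling.

Let $p$ be the probability that $r\neq0$. Given $r$, the system $P$ is independent of $AB$. Hence
\[
H(A|BP)\ge H(A|Br)=(1+p)\log d,\qquad I(B:P)\le I(B:r)\le p\log d.
\]
So $h(\cM)\ge\log d$, while the input $r=0$ shows $\hns(\cM)\le\log d$. Thus $h(\cM)=\hns(\cM)=\log d$, and the condition in Theorem~\ref{thm:opt} is strictly weaker than \eqref{eq:ns}. On the other hand, $\max_\omega I(B:P)=\log d$, attained by the uniform mixture of $r=1,\dots,d$. Subtracting the worst-case leakage from the worst-case entropy therefore gives zero.

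\subsection{Leakage and coherent crosstalk}\label{sec:cross}

Let $\cL:R\to\hat RB$ hand $B$ to Eve, and let $\cN$ be a non-signalling round with memory $\hat R$ and side information $BE$. By Lemma~\ref{lem:prop},
\[
h(\cN\circ\cL)\ge h(\cN)+h(\cL)=\hns(\cN)-\max_\omega I(B:P)_{\cL(\omega)}.
\]
So the gain is always at least \eqref{eq:amt}. For a weak coherent coupling, no choice of factorisation closes the gap.

\begin{proposition}
Let $R$ and $E$ be qubits. Let $\cM_t$ be the round without output that applies $U=e^{-\ii t\mathsf Z\otimes\mathsf Z}$, where $\mathsf Z$ is the Pauli matrix and $0<t<\pi/2$. Then $h(\cM_t)\ge-2t$. For every factorisation $\cM_t=\cN\circ\cL$ as above, the quantity \eqref{eq:amt} is at most $-\log2$.
\end{proposition}
\begin{proof}
Put $O=\mathsf Z\otimes\mathsf Z$, so that $U=\cos t\,\one-\ii\sin t\,O$. For $\rho\ge0$, Cauchy--Schwarz gives
\[
U\rho U^\dagger\le(\cos t+\sin t)(\cos t\,\rho+\sin t\,O\rho O).
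\]
In the partition \eqref{eq:part}, $O$ is a product of a unitary on $Y$ and a unitary on $Z$. Taking marginals on $XY$ and on $XZ$ shows $w(\cM_t)\le2\log(\cos t+\sin t)\le2t$. The first claim follows from the bound $|\Delta|\le\ell$ in Lemma~\ref{lem:core}.

Given a factorisation, let $\tau_r=\cL(|r\rangle\langle r|)_B$ for $r=0,1$, and let $\cR:BE\to E'$ be the channel in \eqref{eq:ns} for $\cN$. Then $\cR(\tau_r\otimes\cdot)$ is conjugation by $e^{-\ii t(-1)^r\mathsf Z}$. Unitary channels are extreme points of the set of channels, so every unit vector in the support of $\tau_r$ induces this same channel. By the no-programming theorem~\cite{NC}, program vectors that induce different unitary channels are orthogonal. Hence $\tau_0\tau_1=0$. A maximally entangled input on $RP$ then gives $I(B:P)\ge\log2$, while $\hns(\cN)=0$.
\end{proof}

Thus, if such a coupling acts after each round of a non-signalling process, Theorem~\ref{thm:main} lowers the rate in \eqref{eq:geat} by at most $2t$.

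\subsection{Strong converse for bipartite gates}

Suppose Alice holds $R$, Bob holds $E$, and they can apply a unitary $U$ on $RE$. Bennett, Harrow, Leung and Smolin~\cite{BHLS} showed that the entanglement-assisted classical capacity from Alice to Bob is
\[
C_E(U)=\sup_\omega\big[I(X:E\tE)_{U\omega U^\dagger}-I(X:E\tE)_\omega\big],
\]
where $\omega_{XRE\tE}$ is classical on $X$. For point-to-point channels, exponential strong converses are known~\cite{GW,CMW}. Our chain rule gives one for gates.

\begin{corollary}
Let $L=2+2\log d_E$. Consider a protocol in which Alice sends Bob a uniform message from a set of size $m$. It may use $U$ $n$ times, together with local operations, prior entanglement and quantum communication from Bob to Alice, all of arbitrary finite dimension. For $0<\theta\le1/(6L)$, its success probability satisfies
\[
p_{\rm succ}\le\exp\big(-\theta\,[\log m-nC_E(U)-14n\theta L^2]\big).
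\]
In particular, it decays exponentially in $n$ at every fixed rate above $C_E(U)$.
\end{corollary}
\begin{proof}
View $U$ as a round without output. We claim $-h(U)=C_E(U)$. Restricting \eqref{eq:gain} to classical $X$ gives $-h(U)\ge C_E(U)$. For the reverse inequality, take any $\omega_{XRE\tE}$. Apply a uniformly random Weyl operator to $X$, record its label in a classical register $J$, and give $X$ to Bob. Both before and after the gate, $I(J:XE\tE)$ equals $\log d_X$ minus the entropy $H(X|E\tE)$ of the unrandomised state. This proves the claim.

Now let $X$ be a record of the message, and let $Y$ denote all of Bob's systems. Initially $\hau(X|Y)=\log m$. Each step other than $U$ acts on the $XY$-marginal as a channel on $Y$, and so cannot lower this entropy. By Theorem~\ref{thm:chain}, each use of $U$ lowers it by at most $C_E(U)+14\theta L^2$. Finally, the test for correct decoding has weight $p_{\rm succ}$ on the final state and weight $1$ on $\one_X\otimes\sigma_Y$, for every state $\sigma_Y$. Data processing for the sandwiched divergence therefore gives $\hau(X|Y)\le-\frac1\theta\log p_{\rm succ}$.
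\end{proof}

\end{document}
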